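# When Random Search Is Enough: Optimal Robustness from Fewer Gaussian Perturbations than Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**—Robust Blackbox Optimization (RBO) replaces the weighted averages of evolution strategies by LP decoding. It tolerates any fraction $\rho<\rho^*\approx0.239$ of adversarially corrupted rewards, provided the number $k$ of perturbations per epoch is a large multiple of the dimension $d$. We study what any gradient estimator can extract from one epoch of $k\le d$ independent Gaussian perturbations. In this regime $\rho^*$ is an information-theoretic threshold. Below it, for $k$ larger than a constant depending on $\rho$, a rank-weighted average makes a constant fraction of the best uncorrupted progress. Above it, that fraction is $O(k^{-1/2})$ for every estimator, and it is exponentially small in $k$ when $k/d$ is small. When $k\to\infty$ and $k/d\to0$, we find the optimal fraction exactly for every $\rho$. It is attained by random search with clipped rank weights, so in this limit no regression method improves on random search.

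## I. INTRODUCTION

Suppose that a reward $F:\mathbb R^d\to\mathbb R$ is to be maximized from its values alone. An evolution strategy (ES), or random search, draws Gaussian vectors $z_1,\dots,z_k$ in each epoch, queries $F(\theta+\delta z_i)$, and updates

$$\theta\leftarrow\theta+\frac{\eta}{k}\sum_{i=1}^k w_iz_i, \tag{1}$$

with weights computed from the rewards. Choromanski et al. [1] argue that such updates are fragile when rewards are corrupted, and they estimate the gradient by regression instead. Their guarantee uses the LP decoding theorem of Dwork, McSherry and Talwar [2]. It permits any corrupted fraction below

$$\rho^*=\Pr\big(|\mathcal N(0,1)|>\sqrt{2\ln2}\big)=0.2390\ldots,$$

and requires $k$ to be a large multiple of $d$.

Sample efficiency, the other aim of [1], points to the *under-constrained* regime $k\le d$. Several of its experiments lie there, for example $k=100$ with $d=253$. In this regime LP decoding interpolates the data, so one corrupted reward can move its output arbitrarily far. How much can a better decoder achieve?

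Earlier work does not answer this. The constant $\rho^*$ is tight for LP decoding [2], [3], but this limits only that decoder: with enough samples, nonconvex regression approaches $1/2$ [3]. Exact recovery is impossible unless $k$ exceeds $d$ by at least twice the number of corruptions [4]. Optimization, however, needs only a direction correlated with the gradient.

For one epoch of independent Gaussian perturbations, we prove the following.

- **Random search reaches $\rho^*$.** Update (1) with clipped rank weights tolerates every $\rho<\rho^*$, with a population size independent of $d$. It needs no trusted evaluation of $F(\theta)$ (Theorems 1 and 2).
- **It is exactly optimal for $1\ll k\ll d$.** Its progress matches that of the best estimator, including the leading constant, which we compute (Theorem 3).
- **No estimator has a higher threshold when $k\le d$.** For $\rho>\rho^*$, the progress of every estimator, relative to the uncorrupted optimum, tends to zero as $k\to\infty$ (Theorem 4). This holds without any limit on computation.

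Rank weights are common in ES [5]. Without corruption, normal scores are the optimal weights [6], [7], and finite-time bounds for rank-based search appear in [8]. Plan and Vershynin [9] showed that sign-weighted averages withstand a small fraction of adversarial flips. Pairing a clipped score with a least favourable distribution is Huber's idea [10], carried over to rank statistics by Jaeckel [11]. Our adversaries cancel a conditional moment, in the spirit of the moment-matching constructions of [12]. Theorem 4 uses the second-moment approach to weak recovery of [13], with the Hermite coefficients studied in [14]. To our knowledge, the exact efficiency curve, its attainment by ranks against an adaptive adversary, and the threshold throughout $k\le d$ are new.

Section II describes the algorithm, Section III states the results, and Section IV evaluates the efficiency curve. The Appendix contains the proofs.

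## II. RANDOM SEARCH WITH CLIPPED RANK WEIGHTS

Let $X\sim\mathcal N(0,1)$ have density $\varphi$ and upper tail $\bar\Phi$. Put $Q=\bar\Phi^{-1}$ and $\psi_c(x)=\max(-c,\min(x,c))$. The number $q^*=\sqrt{2\ln 2}$ satisfies $2\varphi(q^*)=\varphi(0)$ and $2\bar\Phi(q^*)=\rho^*$.

For $0<\rho\le\rho^*$, let $q=Q(\rho/2)$ and define the clipping level $c=c(\rho)$ by

$$\varphi(c)-c\,\bar\Phi(c)=2\varphi(q). \tag{2}$$

The left side is $\mathbb E(X-c)_+$, which decreases strictly from $\varphi(0)$ to $0$. Hence (2) has a unique solution $c\in[0,q)$, and $c>0$ exactly when $\rho<\rho^*$.

> **Algorithm 1: Clipped-rank random search**
>
> **Input:** $\theta_0$, $k$, scale $\delta$, step size $\eta$, corruption bound $\rho<\rho^*$.
>
> Set $w_r=\psi_c(Q(r/k))$ for $r=1,\dots,k$, where $Q(1)=-\infty$.
>
> **for** $t=0,1,\dots$ **do**
> 1. Draw independent $z_1,\dots,z_k\sim\mathcal N(0,I_d)$ and query $F(\theta_t+\delta z_i)$.
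> 2. Let $r(i)$ be the rank of the $i$th reported reward. The largest has rank 1, and ties are broken by index.
> 3. Set $v_t=\frac1k\sum_i w_{r(i)}z_i$ and $\theta_{t+1}=\theta_t+\eta v_t$.

Throughout, the adversary knows $F$, the algorithm, the past and the current perturbations. It may replace up to $\rho k$ rewards in each epoch by arbitrary numbers. We write $Z$ for the matrix with rows $z_i$, and put

$$N=\frac{1+(\sqrt k+\sqrt d)^2}{k}.$$

## III. CONVERGENCE RESULTS AND MATCHING LOWER BOUNDS

Two definitions are needed.

**Definition 1 (efficiency curve):** Put $\kappa(\rho)=\mathbb E\min(X^2,c(\rho)^2)$ for $0<\rho\le\rho^*$, and $\kappa(\rho)=0$ for $\rho>\rho^*$. This function is continuous. For $\rho\le\rho^*$, integration by parts and (2) give

$$\kappa=\int_{-c}^c\big(\varphi(s)-2\varphi(q)\big)\,ds. \tag{3}$$

**Definition 2 (optimal gain):** Let $g\in\mathbb R^d$ be a unit vector. A possibly randomized adversary sees $(Z,g)$ and outputs a vector $y$ differing from $Zg$ in at most $\rho k$ entries. Define

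$$\Gamma(k,d,\rho)=\sup_V\ \inf_{g,\ \text{adversary}}\Big(1-\mathbb E\|V(Z,y)-g\|^2\Big),$$

where $V$ ranges over all measurable estimators.

For $F(\theta)=-\frac12\|\theta-\theta^*\|^2$ and $g=\theta^*-\theta$, the expression in parentheses is the expected fraction of the optimality gap removed by the step $V$. Without corruption and with $k\le d$, the optimum is $k/d$, attained by projecting $g$ onto the row space of $Z$. Thus $(d/k)\Gamma$ measures how much progress survives corruption.

**Theorem 1:** Let $0<\rho<\rho^*$ and let $F$ have a $\lambda$-Lipschitz gradient on $\mathbb R^d$. For all $k,d$ and every adversary, the direction $v$ computed by Algorithm 1 at $\theta$ satisfies

$$\mathbb E\langle v,\nabla F(\theta)\rangle\ge\Big(\kappa-\frac{16c}{\sqrt k}\Big)\|\nabla F(\theta)\|-4c\lambda\delta d,\qquad \mathbb E\|v\|^2\le\Big(\kappa+\frac{2c^2}{k}\Big)N.$$

In the setting of Definition 2, the estimator $V=v/N$ therefore gives

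$$\Gamma(k,d,\rho)\ge\frac1N\Big(\kappa-\frac{32c}{\sqrt k}-\frac{2c^2}{k}\Big). \tag{4}$$

In particular, $(d/k)\Gamma\ge\kappa/10$ whenever $k_0(\rho)\le k\le d$, for a constant $k_0(\rho)$.

**Theorem 2:** Assume in addition that $F$ is concave, that $\{F\ge F(\theta_0)\}$ has diameter at most $B$, and that $k\ge(32c/\kappa)^2$. Put $h_t=\max F-F(\theta_t)$. For $0<\varepsilon<h_0$, take $\eta=\varepsilon/(8\lambda NB)$ and $\delta\le\kappa\varepsilon/(32c\lambda dB)$. Against every adversary, the first epoch $T$ with $h_T\le\varepsilon$ satisfies

$$\mathbb ET\le\frac{32N\lambda B^2}{\kappa\varepsilon}\Big(1+\ln\frac{h_0}{\varepsilon}\Big).$$

For $k\le d$ we have $kN\le5d$, so this is $\tilde O_\rho(d\lambda B^2/\varepsilon)$ evaluations. Unlike the theorems of [1], Theorem 2 concerns unconstrained problems, and its rate involves $\lambda$.

Our main results are the two converses.

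**Theorem 3:** Fix $\rho\in(0,1)$. If $k\to\infty$ and $k/d\to0$, then

$$\frac dk\,\Gamma(k,d,\rho)\longrightarrow\kappa(\rho).$$

**Theorem 4:** Fix $\rho\in(\rho^*,1)$. There are $C,\beta>0$, depending only on $\rho$, such that

$$\frac dk\,\Gamma(k,d,\rho)\le\begin{cases}C/\sqrt k&\text{for all }1\le k\le d,\\[2pt] Ce^{-\beta k}&\text{for all }1\le k\le\beta d.\end{cases}$$

These bounds can be iterated. Call a method *memoryless and equivariant* if it has three properties:

- It draws a fresh Gaussian matrix $Z_t$ and takes the step $V_t(Z_t,R_t)$, where $R_t$ lists the reported rewards.
- $V_t(ZO^\top,R)=OV_t(Z,R)$ for every orthogonal $O$.
- The map $V_t$ and the scale $\delta_t$ depend only on $t$ and $\|\nabla F(\theta_t)\|$.

This includes (1) with any weights computed from the current rewards. It also includes unconstrained RBO without sample reuse, with any $\ell_p$ loss, $p\ge1$, and either a ridge penalty or the minimum-norm unpenalized solution.

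**Corollary 1:** Let $F(\theta)=-\frac12\|\theta-\theta^*\|^2$ and $k\le d$. There are an adversary and a number $\bar\Gamma\in[0,1]$ such that every memoryless equivariant method has $\mathbb Eh_T\ge(1-\bar\Gamma)^Th_0$ for all $T$. Moreover:

1. In the limit of Theorem 3, $\bar\Gamma\le(\kappa(\rho)+o(1))k/d$. For $\rho<\rho^*$, Algorithm 1 attains this rate with the idealized parameters $\eta_t=\|\nabla F(\theta_t)\|/N$ and $\delta_t=\|\nabla F(\theta_t)\|/(d\sqrt k)$.
2. For $\rho>\rho^*$, halving the expected gap takes $\Omega_\rho(d\sqrt k)$ evaluations. If $k\le\beta d$, it takes $\Omega_\rho(de^{\beta k})$ evaluations.

## IV. NUMERICAL VALUES

The table gives rounded values of (2) and (3).

| $\rho$ | 0.01 | 0.05 | 0.10 | 0.15 | 0.20 | $\rho^*$ |
|---|---|---|---|---|---|---|
| clipping level $c$ | 1.51 | 0.82 | 0.47 | 0.26 | 0.10 | 0 |
| efficiency $\kappa$ | 0.78 | 0.39 | 0.17 | 0.058 | 0.0094 | 0 |

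For $1\ll k\ll d$, corrupting 15% of the rewards thus costs every estimator a factor of at least 17 in progress. Near the threshold, (2) gives $\kappa(\rho)\sim8\ln2\,(\rho^*-\rho)^2$.

## V. CONCLUSION

With $k\le d$ independent Gaussian perturbations, the constant $\rho^*$ limits every gradient estimator, and random search already reaches it. For $1\ll k\ll d$, random search is also optimal in the leading constant.

The lower bounds concern the data of a single epoch. They do not cover designs with built-in redundancy, such as repeated directions, or methods that pool information across epochs. We have not determined the exact efficiency for $\rho\le\rho^*$ when $k$ is proportional to $d$, and we do not claim that the rate $k^{-1/2}$ in Theorem 4 is sharp.

## VI. APPENDIX

### A. Proof of Theorem 1

Let $I(u)=\varphi(Q(u))$, with $I(0)=I(1)=0$. Then $I'=Q$, $I''=-1/I$ and $I(1-u)=I(u)$. Since $\int_0^1Q^2=1$, we also have $|I(u)-I(u')|\le|u-u'|^{1/2}$.

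Put $\omega=\rho/2$. If $|s|\le c$ and $u=\bar\Phi(s)$, then (2) and concavity give $I(u)\ge\varphi(c)>2I(\omega)\ge I(\rho)$. Hence

$$\rho<u<1-\rho. \tag{5}$$

An adversary can shift all the ranks by moving more rewards down than up. The first lemma will show that this does not help it.

**Lemma 1:** For such $u$ and $|x|\le\omega$, the function

$$S(x)=\tfrac12\big[I(u+2x)+I(u-2x)\big]-I(\omega+x)-I(\omega-x)$$

satisfies $S(x)\ge S(0)=\varphi(s)-2\varphi(q)$.

*Proof:* By symmetry and continuity, assume $u\le1/2$ and $0\le x<\omega$. The functions $f_\pm=\frac12I(u\pm2x)$ and $l_\pm=I(\omega\pm x)$ all solve $f''=-1/f$.

We have $f_+\ge f_-$ because $u\le1/2$. We also have $f_-\ge l_-$: this holds at $0$, and $(f_--l_-)'=Q(\omega-x)-Q(u-2x)\ge0$ by (5). Convexity of the reciprocal now gives

$$S''=\sum_\pm\Big(\frac1{l_\pm}-\frac1{f_\pm}\Big)\ge\frac{f_+-l_+}{f_+^2}+\frac{f_--l_-}{f_-^2}\ge\frac{S}{f_+^2}.$$

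Since $S(0)>0$ and $S'(0)=0$, the function $S$ is nondecreasing on $[0,\omega)$. ∎

For $x\in\mathbb R^k$, let $W(x)$ be the Wasserstein-1 distance between its empirical distribution and $\mathcal N(0,1)$.

**Lemma 2:** If $y$ differs from $x$ in at most $\rho k$ entries, and $r(i)$ is the rank of $y_i$, then

$$\frac1k\sum_iw_{r(i)}x_i\ge\kappa-c\big(7W(x)+2k^{-1/2}\big).$$

*Proof:* The distance $W=W(x)$ is the $L^1$ distance between quantile functions. So, after division by $k$, the sum of the $j$ largest entries of $x$ is within $W$ of $I(j/k)$, and the sum of the $j$ smallest is within $W$ of $-I(j/k)$.

Choose $a_0,b_0\ge0$ with $a_0+b_0=\rho$ such that at most $a_0k$ entries were decreased and at most $b_0k$ were increased.

Fix $|s|\le c$. Put $u=\bar\Phi(s)$ and $A_s=\{i:r(i)\le ku\}$. This is the set of $i$ for which $(y_i,i)$ lies above some cut in lexicographic order. Let $D$ be the set of $i$ for which $(x_i,i)$ lies above the same cut. Then

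$$a=\frac{|D\setminus A_s|}{k}\le a_0,\qquad b=\frac{|A_s\setminus D|}{k}\le b_0,$$

and $D$ indexes the $\lfloor ku\rfloor+ak-bk$ largest entries of $x$. Therefore

$$\frac1k\sum_{i\in A_s}x_i\ge H_u(a,b)-3W-k^{-1/2},\qquad H_u(a,b)=I(u+a-b)-I(a)-I(b).$$

By (5), both partial derivatives

$$\partial_aH_u=Q(u+a-b)-Q(a),\qquad \partial_bH_u=Q(1-u-a+b)-Q(b)$$

are nonpositive on $(0,\rho]^2$. Thus $H_u(a,b)\ge H_u(a_0,b_0)$.

Replacing $s$ by $-s$ replaces $u$ by $1-u$. By Lemma 1,

$$\tfrac12\big[H_u(a_0,b_0)+H_{1-u}(a_0,b_0)\big]=S(a_0-\omega)\ge\varphi(s)-2\varphi(q).$$

Finally, $w_{r(i)}=-c+\int_{-c}^c\mathbf 1\{i\in A_s\}\,ds$ and $|\frac1k\sum_i x_i|\le W$. Integrate over $s$ and apply (3). ∎

We now prove the theorem. The first inequality is trivial if $\nabla F(\theta)=0$. Otherwise put $G=\|\nabla F(\theta)\|$ and $x_i=\langle z_i,\nabla F(\theta)\rangle/G$. These are independent standard normals. Writing $W$ as the $L^1$ distance between distribution functions, and using $\bar\Phi(s)(1-\bar\Phi(s))\le\frac14e^{-s^2/2}$, we get

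$$\mathbb EW(x)\le k^{-1/2}\int\sqrt{\bar\Phi(1-\bar\Phi)}\le2k^{-1/2}.$$

The normalized true rewards $\tilde x_i=(F(\theta+\delta z_i)-F(\theta))/(\delta G)$ satisfy $|\tilde x_i-x_i|\le\lambda\delta\|z_i\|^2/(2G)$. Normalization does not change ranks, so Lemma 2 applies to $\tilde x$. Passing back from $\tilde x$ to $x$, in both the weighted sum and $W$, costs at most $\frac{8c}{k}\sum_i|\tilde x_i-x_i|$. Taking expectations proves the first inequality.

The function $\psi_c(Q(\cdot))^2$ has integral $\kappa$ and total variation $2c^2$, so $\frac1k\sum_rw_r^2\le\kappa+2c^2/k$. The standard bounds $\mathbb E\|Z\|_{\rm op}\le\sqrt k+\sqrt d$ [15] and $\operatorname{Var}\|Z\|_{\rm op}\le1$ (the Gaussian Poincaré inequality) give $\mathbb E\|Z\|_{\rm op}^2\le kN$. The second inequality follows from $\|v\|\le\|Z\|_{\rm op}\|w\|/k$.

For (4), take $F$ linear and use $1-\|V-g\|^2=2\langle V,g\rangle-\|V\|^2$. ∎

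### B. Proof of Theorem 2

We use a variable-drift argument [16]. Concavity along the segment from a maximizer to $\theta_t$ gives $\|\nabla F(\theta_t)\|\ge\min(h_t,h_0)/B$. When $h_t>h_0$, this follows by considering the point of the segment whose gap is $h_0$.

While $h_t>\varepsilon$, smoothness and Theorem 1 give

$$\mathbb E[h_t-h_{t+1}\mid\text{past}]\ge\eta\Big(\frac\kappa2\|\nabla F(\theta_t)\|-4c\lambda\delta d-\lambda\eta\kappa N\Big)\ge\frac{\eta\kappa}{4B}\min(h_t,h_0).$$

The potential $\Psi(h)=\int_0^h ds/\max(\varepsilon,\min(s,h_0))$ is nonnegative and concave. By the tangent-line inequality, $\Psi(h_t)$ decreases in conditional expectation by at least $\eta\kappa/(4B)$ in each epoch before $T$. Summing gives $\mathbb ET\le4B\Psi(h_0)/(\eta\kappa)$, and $\Psi(h_0)=1+\ln(h_0/\varepsilon)$. ∎

### C. Proof of Theorem 3 and of the exponential bound in Theorem 4

From now on $k\le d$, and $g$ is uniform on the unit sphere and independent of $Z$. Let $P_i$ be the projection onto the span of $z_1,\dots,z_i$, and let $P=P_k$.

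We first show that an adversary may be allowed to exceed its budget occasionally.

**Lemma 3:** Let $y$ be generated from $(Z,Zg)$ and independent randomness. Suppose it differs from $Zg$ in more than $\rho k$ entries with probability $\pi$. Set $\tilde y=Zg$ on that event and $\tilde y=y$ otherwise. Then $\bar\Gamma:=\mathbb E\|\mathbb E[g\mid Z,\tilde y]\|^2$ satisfies

$$\sqrt\Gamma\le\sqrt{\bar\Gamma}\le\big\|\mathbb E[g\mid Z,y]\big\|_{L^2}+4\sqrt{k/d}\,\big(\sqrt\pi+e^{-k/5}\big).$$

*Proof:* The first inequality holds because $\tilde y$ is admissible and the posterior mean minimizes the average squared error.

By reflection symmetry, $g$ can be replaced by $Pg$ in both conditional expectations. Let $R=2\sqrt{k/d}$ and $g'=Pg\,\mathbf 1\{\|Pg\|\le R\}$. We have $\mathbb E\|Pg\|^4\le3k^2/d^2$, and by [17],

$$\Pr(\|Pg\|>R)\le e^{k(\ln4-3)/2}\le e^{-4k/5}. \tag{6}$$

So $\|Pg-g'\|_{L^2}\le2\sqrt{k/d}\,e^{-k/5}$.

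The quantity $\mathbb E\|\mathbb E[g'\mid Z,\tilde y]\|^2$ is the maximum of $\mathbb E[2\langle V,g'\rangle-\|V\|^2]$ over functions $V(Z,\tilde y)$ with $\|V\|\le R$. The integrand lies in $[-3R^2,R^2]$, so replacing $\tilde y$ by $y$ changes this maximum by at most $4R^2\pi$. Two applications of the triangle inequality finish the proof. ∎

The next lemma builds the least favourable corruption of a single measurement.

**Lemma 4:** Let $\xi$ have a symmetric density $f$, and let $0\le c<q$ satisfy

$$0<\mathbb E(\xi-c)_+=2\,\mathbb E[\xi;\ \xi>q]<\infty. \tag{7}$$

Put $M=\int_c^q(a-c)f(a)\,da$. Let $A$ be independent of $\xi$, with density $(a-c)f(a)/M$ on $(c,q)$. Define $Y=\xi$ if $|\xi|\le q$, and $Y=-\operatorname{sign}(\xi)A$ otherwise. Then

$$\mathbb E[\xi\mid Y]=\psi_c(Y),\qquad|\psi_c(Y)|=|\psi_c(\xi)|,$$

and $Y$ has density

$$f(y)\Big(1+\frac{\Pr(\xi>q)}{M}(|y|-c)_+\Big)\mathbf 1\{|y|\le q\}. \tag{8}$$

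*Proof:* Only the conditional mean needs checking. If $|Y|\le c$, then $Y=\xi$. Condition (7) is equivalent to $M=\int_q^\infty(a+c)f(a)\,da$. Hence for $c<y<q$, the signed measure $\mathbb E[\xi-c;\ Y\in dy]$ has density

$$(y-c)f(y)-\frac{(y-c)f(y)}M\int_q^\infty(a+c)f(a)\,da=0.$$

Negative $y$ are symmetric. ∎

*Parameters.* If $\rho\le\rho^*$, choose any $\rho'\in(0,\rho)$. If $\rho>\rho^*$, choose $\rho'=\rho^*$. Put $\epsilon=(\rho-\rho')/3$, and let $c,q$ be the parameters of $\rho'$. For $f=\varphi$, condition (7) is (2). Let $p$ be the resulting density (8).

Let $f_n$ be the density of $\sqrt n$ times a coordinate of a uniform point of $S^{n-1}$. Then $f_n\to\varphi$ pointwise and in $L^1$, and all these laws have variance 1. So for large $n$ and the same $c$, equation (7) has a solution $q_n$, and $q_n\to q$. By (8) and Scheffé's lemma, the density of the output $Y$ converges to $p$ in $L^1$.

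Translations and dilations act continuously on $L^1$. Hence there are $n_0$ and $\zeta\in(0,1)$ such that, for $\xi\sim f_n$,

$$\Pr(Y\ne\xi)+d_{\rm TV}\big(\text{law}(\mu+sY),\,p\big)\le\rho'+\epsilon\quad\text{if } n\ge n_0,\ |\mu|\le\zeta,\ |s-1|\le\zeta. \tag{9}$$

Assume $k\le\beta d$, with $\beta=\beta(\rho,\rho')$ small enough that, in particular, $d-k\ge n_0$.

*The adversary.* Let $b_1,\dots,b_k$ be the Gram–Schmidt basis of the rows of $Z$, and put $n_i=d-i+1$. Write

$$\langle g,b_i\rangle=a_i\xi_i,\qquad a_i=\sqrt{(1-\|P_{i-1}g\|^2)/n_i}.$$

Given $Z$, the variables $\xi_i$ are independent with densities $f_{n_i}$. The true measurements are

$$\langle z_i,g\rangle=\mu_i+s_i\xi_i,\qquad\mu_i=\langle z_i,P_{i-1}g\rangle,\quad s_i=a_i\langle z_i,b_i\rangle.$$

Here $a_i,\mu_i,s_i$ are functions of $Z,\xi_1,\dots,\xi_{i-1}$.

For $i=1,\dots,k$, the adversary does the following with fresh randomness.

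1. It obtains $Y_i$ from $\xi_i$ by Lemma 4 and forms $y_i'=\mu_i+s_iY_i$. Let $p_i$ be the density of $y_i'$ for the given values of $\mu_i,s_i$.
2. It reports $y_i=y_i'$ with probability $\min(1,p(y_i')/p_i(y_i'))$. Otherwise it draws $y_i$ from the density proportional to $(p-p_i)_+$.

Step 2 is a maximal coupling of $p_i$ with $p$. It prevents later reports from revealing anything about earlier coordinates.

*The posterior mean.* Let $\mathcal H_i$ be generated by $Z$ and $(\xi_j,Y_j,y_j)_{j\le i}$. Given $\mathcal H_{i-1}$, the report $y_i$ has the fixed density $p$. Hence $(y_{i+1},\dots,y_k)$ is independent of $\mathcal H_i$. Also, $y_i$ is independent of $\xi_i$ given $(\mathcal H_{i-1},Y_i)$. Therefore

$$\mathbb E\big[\langle g,b_i\rangle\mid\mathcal H_{i-1},Y_i,y_i,\dots,y_k\big]=a_i\psi_c(Y_i).$$

This conditioning includes $(Z,y)$, and $\mathbb E[g\mid Z,y]$ lies in the row space of $Z$. Jensen's inequality gives

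$$\mathbb E\big\|\mathbb E[g\mid Z,y]\big\|^2\le\frac1{d-k}\sum_{i=1}^k\mathbb E\,\psi_c(\xi_i)^2. \tag{10}$$

*The budget.* Call $i$ good if $|\mu_i|\le\zeta$ and $|s_i-1|\le\zeta$. This event belongs to $\mathcal H_{i-1}$. By (9) and Azuma's inequality, at most $(\rho'+2\epsilon)k$ good entries are changed, except with probability $e^{-\epsilon^2k/2}$.

To count the other indices, condition on $g$ and expose the rows one at a time. This shows that $\mu_i=\|P_{i-1}g\|X_i$ with independent standard normals $X_i$, and that $\langle z_i,b_i\rangle^2\sim\chi^2_{n_i}$. By (6) and chi-square concentration, the following hold except with probability exponentially small in $k$:

$$\|Pg\|^2\le4\beta,\qquad\sum_iX_i^2\le2k,\qquad\Big|\frac{\langle z_i,b_i\rangle}{\sqrt{n_i}}-1\Big|\le\frac\zeta2\ \text{ for all }i.$$

For small $\beta$, these imply that $|s_i-1|\le\zeta$ for all $i$, and that $|\mu_i|>\zeta$ for at most $8\beta k/\zeta^2\le\epsilon k$ indices. Thus $\pi\le C'e^{-k/C'}$ for some $C'=C'(\rho,\rho')$.

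*Conclusion.* If $\rho>\rho^*$, then $c=0$ and (10) vanishes. Lemma 3 gives the exponential bound of Theorem 4, after decreasing $\beta$. Since $\Gamma\ge0$, this also proves Theorem 3 for such $\rho$.

If $\rho\le\rho^*$, Lemma 3 and (10) give $\limsup(d/k)\bar\Gamma\le\kappa(\rho')$ in the limit of Theorem 3. Let $\rho'\uparrow\rho$. The matching lower bound is (4), since $N\sim d/k$. At $\rho=\rho^*$ it is $\Gamma\ge0$. ∎

### D. Proof of the bound for all $k\le d$ in Theorem 4

In this subsection $q=q^*$. Let $Y$ be the output of Lemma 4 for the input $X\sim\mathcal N(0,1)$ and $c=0$, and let $p$ be its density. With $H_j$ the orthonormal Hermite polynomials, define

$$K(m)=\sum_{j\ge0}\Lambda_jm^j,\qquad\Lambda_j=\mathbb E\big(\mathbb E[H_j(X)\mid Y]^2\big)\in[0,1].$$

Then $\Lambda_0=1$ and $\Lambda_1=0$. The exponent $1/2$ in the next lemma is what lets the argument reach $k=d$.

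**Lemma 5:** $K(m)\le(1-m^2)^{-1/2}$ for $0\le m<1$.

*Proof:* Assume $m>0$. Put $r=\sqrt{1-m^2}$, $s=m/(1+m)$ and $\nu=\varphi(q)/\bar\Phi(q)\approx1.66899$.

By (8), $p(y)=\varphi(y)(\nu+|y|)/\nu$ on $[-q,q]$. Given $Y=y>0$, we have $X=y$ with probability $\nu/(\nu+y)$. Otherwise $X$ is a standard normal conditioned to be below $-q$.

By Mehler's formula, $K(m)=\mathbb E\,\mathcal M_m(X,X')$, where $X,X'$ are independent copies given $Y$. Here $\mathcal M_m$ is the standard bivariate normal density with correlation $m$, divided by the product of its marginals. In particular $\mathcal M_m(x,x)=e^{sx^2}/r$.

Let $d\sigma=2\varphi(y)\,dy/(\nu+y)$ on $[0,q]$, and let $J_j=\int y^j\,d\sigma$. Split according to whether two, one or none of $X,X'$ equal $Y$. This gives $rK(m)=T_2+T_1+T_0$, where

$$T_2=\nu\int e^{sy^2}d\sigma,\qquad T_1=2r\int y\,\frac{\bar\Phi((q+my)/r)}{\bar\Phi(q)}\,d\sigma,\qquad T_0=\frac{rJ_2}{\nu}R(m).$$

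Here $R(m)$ is the probability that two $m$-correlated standard normals both exceed $q$, divided by $\bar\Phi(q)^2$. Setting $m=0$ shows that $\nu J_0+2J_1+J_2/\nu=1$. Write $a=\nu J_2$.

*The term $T_2$.* We have $sy^2\le\ln2$, and $e^x\le1+x+0.64x^2$ on $[0,\ln2]$. So

$$T_2\le\nu J_0+as+0.64\,\nu J_4s^2.$$

*The term $T_1$.* The hazard rate $\varphi/\bar\Phi$ is at least $\nu$ on $[q,\infty)$, and $\nu q>1$. Thus

$$\bar\Phi((q+my)/r)\le e^{-(1/r-1)}\bar\Phi(q+my)\le r\,\bar\Phi(q+my).$$

Since $\bar\Phi''(x)=x\varphi(x)$ decreases for $x\ge1$, we have $\bar\Phi(q+x)/\bar\Phi(q)\le1-\nu x+\nu qx^2/2$ for $x\ge0$. Hence

$$T_1\le(1-m^2)\big(2J_1-2am+\nu qJ_3m^2\big).$$

*The term $T_0$.* The derivative of a bivariate normal orthant probability in the correlation is the density at the corner [18]. So $R'(m)=\nu^2e^{sq^2}/r$. As $q^2<2$, the function $e^{sq^2}$ is concave in $m$ and is at most $1+q^2m$. Integration gives

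$$R(m)\le1+\nu^2\big(\arcsin m+q^2(1-r)\big).$$

We have $r\arcsin m\le m-m^3/3$, by comparing derivatives. Also $r\le1-m^2/2-m^4/8$ and $r(1-r)=r-1+m^2$. Therefore

$$T_0\le\frac{J_2}\nu\Big(1-\frac{m^2}2-\frac{m^4}8\Big)+a\Big(m-\frac{m^3}3\Big)+aq^2\Big(\frac{m^2}2-\frac{m^4}8\Big).$$

*Summing.* The terms linear in $m$ cancel. With $u=1/(1+m)$,

$$\begin{aligned}\frac{rK(m)-1}{m^2}\le{}&-au+0.64\,\nu J_4u^2+\nu qJ_3(1-m^2)-2J_1+\frac53am\\&-\frac{J_2}\nu\Big(\frac12+\frac{m^2}8\Big)+aq^2\Big(\frac12-\frac{m^2}8\Big).\end{aligned} \tag{11}$$

*The constants.* The moments $M_j=2\int_0^qy^j\varphi(y)\,dy$ satisfy $M_0=1-\rho^*$, $M_1=\varphi(0)$ and $M_j=(j-1)M_{j-2}-q^{j-1}\varphi(0)$. To five decimal places,

$$M_1=0.39894,\quad M_2=0.29125,\quad M_3=0.24483,\quad M_4=0.22258.$$

Cauchy–Schwarz gives $J_j\ge M_j^2/(\nu M_j+M_{j+1})$, so $J_2\ge0.1160$ and $J_3\ge0.0949$. The identity $\nu J_j+J_{j+1}=M_j$ then gives

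$$J_2\le0.1177,\quad J_3\le0.0977,\quad J_4\le0.0865,\quad J_1\ge0.1685.$$

Consequently,

$$0.193\le a\le0.1965,\quad0.64\,\nu J_4\le0.093,\quad\nu qJ_3\le0.192,\quad J_2/\nu\ge0.069,\quad aq^2\le0.273.$$

Moreover,

$$-0.193u+0.093u^2=-0.1+mu\,(0.1-0.093u)\le-0.1+0.027m.$$

So the right side of (11) is at most $-0.143+0.355m-0.234m^2$. This is negative for all $m$, because $0.355^2<4(0.143)(0.234)$. ∎

We now prove the bound. Let $\epsilon=(\rho-\rho^*)/3$ and $n=k-\lceil\epsilon k\rceil$. Since $\Gamma\le\bar\Gamma\le1$, we may assume $d\ge4/\epsilon$. Then $d-n-2\ge\epsilon d/2$.

The adversary applies the map $X\mapsto Y$ independently to the first $n$ measurements and reports $0$ for the rest. It changes at most $\lceil\epsilon k\rceil+\mathrm{Bin}(n,\rho^*)$ entries, so $\pi\le C'e^{-k/C'}$ for some $C'=C'(\rho)$. The last $k-n$ rows carry no information, and we discard them.

Let $U=\mathbb E[g\mid Z,y]$. Since $\|U\|\le1$,

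$$\mathbb E\|U\|^2\le\mathbb E\|U\|=\sup_V\mathbb E\langle V(Z,y),g\rangle. \tag{12}$$

By density in $L^1$, the supremum may be taken over continuous $V$ with $\|V\|\le1$.

Exact measurements have singular likelihoods, so we smooth the design. For $0<\gamma<1$, let $Z^\gamma=\gamma Z+\sqrt{1-\gamma^2}Z'$, where $Z'$ is an independent copy of $Z$. Let $\mathbb P_0$ be the law under which the rows are standard Gaussian and the reports are independent of them and i.i.d. with density $p$. Given $g$, the law of $(Z^\gamma,y)$ has density

$$L_g=\prod_{i=1}^n\ \sum_{j\ge0}\gamma^jH_j(\langle z_i,g\rangle)\,\mathbb E[H_j(X)\mid Y=y_i]$$

with respect to $\mathbb P_0$. Hermite orthogonality gives $\mathbb E_0L_gL_{g'}=K(\gamma^2\langle g,g'\rangle)^n$.

Let $m$ be the inner product of two independent uniform unit vectors. By Cauchy–Schwarz,

$$\big(\mathbb E\langle V(Z^\gamma,y),g\rangle\big)^2\le\mathbb E_0\big\|\mathbb E_g[gL_g]\big\|^2=\mathbb E\big[m\,K(\gamma^2m)^n\big].$$

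For $0\le x<1$ we have $|K(-x)|\le K(x)$. Since $\Lambda_1=0$, we also have $K(x)-K(-x)\le2x^3/(1-x^2)$. Lemma 5 therefore gives

$$K(x)^n-K(-x)^n\le2nx^3(1-x^2)^{-(n+1)/2}.$$

The right side increases in $x$. The variable $m$ is symmetric, and $m^2\sim\mathrm{Beta}(\frac12,\frac{d-1}2)$. With $\mathrm B$ the beta function,

$$\mathbb E\big[mK(\gamma^2m)^n\big]\le n\,\frac{\mathrm B(\frac52,\frac{d-n-2}2)}{\mathrm B(\frac12,\frac{d-1}2)}\le\frac{3n\sqrt d}{(d-n-2)^{5/2}}=O_\rho\Big(\frac k{d^2}\Big).$$

The second inequality uses $\mathrm B(\frac52,b)\le\frac34\sqrt\pi\,b^{-5/2}$ and $\mathrm B(\frac12,b)\ge\sqrt{\pi/b}$, where $\pi=3.14\ldots$

Let $\gamma\uparrow1$. Bounded convergence and (12) give $\mathbb E\|U\|^2=O_\rho(\sqrt k/d)$. By Lemma 3, $\Gamma\le\bar\Gamma=O_\rho(\sqrt k/d)$. ∎

### E. Proof of Corollary 1

Take an adversary $\tilde y$ from Subsection C or D, and let $\bar\Gamma$ be as in Lemma 3. At epoch $t$, put $G=\|\theta^*-\theta_t\|$ and $g=(\theta^*-\theta_t)/G$, and report

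$$F(\theta_t)+\delta_tG\,\tilde y_i-\tfrac12\delta_t^2\|z_i\|^2.$$

This is the true reward whenever $\tilde y_i=\langle z_i,g\rangle$. Given the past, the step divided by $G$ is an equivariant estimator of $g$ from $(Z,\tilde y)$.

Both adversaries are invariant under a simultaneous rotation of $g$ and the rows of $Z$. So the gain of this estimator is the same for every $g$. It therefore equals the average gain over uniform $g$, which is at most $\bar\Gamma$. Hence $\mathbb E[h_{t+1}\mid\text{past}]\ge(1-\bar\Gamma)h_t$, and this is trivial if $G=0$.

The bounds on $\bar\Gamma$ were proved above. In part 1 with $\rho\le\rho^*$, let $\rho'$ increase to $\rho$ sufficiently slowly. Part 2 follows from $(1-\bar\Gamma)^T\ge1-T\bar\Gamma$.

Finally, with the idealized parameters of part 1, Theorem 1 for $\lambda=1$ gives

$$\mathbb E[h_{t+1}\mid\text{past}]\le\Big(1-\frac{\kappa-40c/\sqrt k-2c^2/k}{N}\Big)h_t,$$

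which is the matching rate. ∎
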